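# THE CROSSOVER IN BABUŠKA'S PARADOX FOR A QUADRATIC $C^0$ INTERIOR PENALTY METHOD IN STATE CONSTRAINED OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the quadratic $C^0$ interior penalty method for a state constrained elliptic control problem computes on a convex polygon with many sides. The polygons have $N$ sides of comparable length and are inscribed in a smooth domain of positive curvature. The penalty parameter is fixed and large. The meshes are shape regular and satisfy a grading condition that holds for quasi-uniform and power graded meshes. As $N\to\infty$, the discrete state approaches the solution of an obstacle problem that contains the fraction $4q/(3+q)$ of the curvature term of a simply supported plate. Here $q=h^{2(\pi/\omega-1)}$ at a corner with angle $\omega$ and local mesh size $h$. The discrete control develops spikes at the corners, and we compute their limiting $L_2$ norm. If the normal derivative of the optimal state is not identically zero, quasi-uniform meshes yield the optimal control if and only if $|\log h|/N\to\infty$, and no shape regular meshes with $o(N^2)$ triangles yield it. One additional term per corner restores convergence on all the meshes considered.

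**Key words.** Elliptic optimal control, Pointwise state constraints, Simply supported plate, Babuška's paradox, $C^0$ interior penalty method, Graded meshes

**AMS(MOS) subject classifications.** 65N30, 65K15, 49J45, 74K20.

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded convex domain whose boundary is of class $C^\infty$ and has curvature $\kappa>0$. Given $y_d\in L_2(\Omega)$, $\beta>0$ and $\gamma\ge0$, we consider the problem of minimizing

$$\frac\gamma2\int_\Omega(y-y_d)^2\,dx+\frac\beta2\int_\Omega u^2\,dx \tag{1.1}$$

over the pairs $(y,u)\in H^1_0(\Omega)\times L_2(\Omega)$ with

$$-\Delta y=u,\qquad \psi_1\le y\le\psi_2\quad\text{in }\Omega. \tag{1.2}$$

The bounds belong to $C(\bar\Omega)$, and

$$\psi_1<\psi_2\ \text{ in }\bar\Omega,\qquad \psi_1<0<\psi_2\ \text{ on }\partial\Omega. \tag{1.3}$$

Brenner, Sung and Zhang [10] treated this problem on a convex polygon $P$. They eliminated the control and used the identity [18, Theorem 2.2.1]

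$$\int_P|D^2v|^2\,dx=\int_P(\Delta v)^2\,dx\qquad\forall v\in H^2(P)\cap H^1_0(P) \tag{1.4}$$

to obtain an obstacle problem for a simply supported plate, which they discretized by a quadratic $C^0$ interior penalty method. For $C^2$ bounds and quasi-uniform meshes they proved $O(h^\alpha)$ errors for the state and the control. If the largest angle $\omega$ is obtuse, $\alpha$ is any positive number below $\pi/\omega-1$. Graded meshes give $O(h)$. The analysis was later extended in [6, 9], again for a fixed domain.

On the curved domain, (1.4) becomes [17, Theorem 3.1.1.1]

$$\int_\Omega|D^2v|^2\,dx=\int_\Omega(\Delta v)^2\,dx-\int_{\partial\Omega}\kappa(\partial_nv)^2\,ds\qquad\forall v\in V=H^2(\Omega)\cap H^1_0(\Omega), \tag{1.5}$$

so the control problem and the plate problem differ. Both belong to one family. For $\Theta\in L_\infty(\partial\Omega)$ with $\Theta\le1$, let

$$a_\Theta(v,w)=\int_\Omega\Delta v\,\Delta w\,dx-\int_{\partial\Omega}\Theta\,\kappa\,\partial_nv\,\partial_nw\,ds. \tag{1.6}$$

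With $K=\{v\in V:\psi_1\le v\le\psi_2\}$, let

$$y[\Theta]=\operatorname*{argmin}_{v\in K}F_\Theta(v),\qquad F_\Theta(v)=\frac\beta2a_\Theta(v,v)+\frac\gamma2\|v\|^2-(f,v). \tag{1.7}$$

Here $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L_2(\Omega)$. The control problem has $f=\gamma y_d$, but we allow any $f\in L_2(\Omega)$. The optimal pair is $\bar y=y[0]$, $\bar u=-\Delta\bar y$, and $y[1]$ solves the plate problem.

Let $\Omega_N$ be an inscribed polygon with $N$ sides of comparable length. The exact solutions on $\Omega_N$ converge to $y[0]$ (Lemma 3.3). For plates this is the paradox of Sapondzhyan and Babuška [3, 19]. For the control problem it is the desired behavior. However, the exponent $\pi/\omega-1$ is now of size $1/N$, and the estimate of [10] says little at any practical mesh size. We therefore ask what the method computes on $\Omega_N$, and how the answer changes as the mesh is refined.

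Let $\omega_\ell$ be the angle and $h_\ell$ the mesh size at the $\ell$th corner. Under the mesh condition (2.4) and for a large fixed penalty parameter, Theorem 5.1 shows that the difference between the discrete state and $y[\Theta_N]$ tends to zero as $N\to\infty$, where near the $\ell$th corner

$$\Theta_N=\frac{4q_\ell}{3+q_\ell},\qquad q_\ell=h_\ell^{\,2(\pi/\omega_\ell-1)}. \tag{1.8}$$

The discrete control equals $-\Delta y[\Theta_N]$ plus corner spikes, up to a remainder that vanishes in $L_2$. When $\partial_n\bar y\not\equiv0$ we draw three conclusions.

- On quasi-uniform meshes the method converges to the optimal pair if and only if $|\log h|/N\to\infty$.
- On all shape regular meshes with $h\to0$ and $o(N^2)$ triangles, however they are adapted, it converges to $y[1]\neq\bar y$. The threshold $N^2$ is sharp.
- Adding one term per corner to the bilinear form gives convergence to the optimal pair on all meshes that satisfy (2.4).

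Conforming elements have a crossover at the same scale. For Argyris elements, under (2.4) and with $q_\ell$ bounded away from 1, the coefficient (1.8) is replaced by $-4q_\ell/(1-q_\ell)$ (Theorem 5.2).

Formula (1.8) arises as follows. Suppose a discrete function has slope $A_0$ at distance about $1/N$ from a corner and slope $A_1$ at the corner. To leading order, the least possible contribution of that corner to the energy is

$$(\pi-\omega)\Big[\frac4{1-q}\big(A_1-\sqrt q\,A_0\big)^2-A_1^2\Big].$$

The minimum over $A_1$ is $-(\pi-\omega)A_0^2\cdot4q/(3+q)$.

Earlier numerical analysis of the paradox has aimed at recovering the plate solution. This can be done with relaxed boundary conditions [21], nonconforming approximations [13], curved elements [7] or boundary corrections [24]. Arnold and Walker [1] proved that the lowest order Hellan–Herrmann–Johnson method on inscribed polygons converges to the plate on the curved domain. Bartels and Tscherner [4] gave general sufficient conditions for such convergence and proved that it fails for fully conforming methods. In [1, 4] all boundary vertices of the mesh lie on $\partial\Omega$, which corresponds to $q_\ell\to1$. Refinement on a fixed polygon, as in [10], corresponds to $q_\ell\to0$. To our knowledge, neither the location of the transition between these regimes nor the limits inside it have been described.

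Several ingredients have precedents. Variational convergence was applied to discretizations of the paradox in [4, 13]. Elementwise versions of (1.4) appear in [20, 23]. Testing with dual singular functions is a standard device [5], and local corrections of the energy at a corner are used for the Laplacian in [14]. An extra term at an exponentially small critical scale is familiar from perforated planar domains [12], and intermediate boundary terms for oscillating boundaries were found in [2, 16].

Section 2 describes the polygons, the meshes and the method. Section 3 concerns the problems (1.7). The estimates at a corner are derived in Sect. 4 and the main results in Sect. 5. Section 6 contains examples and Sect. 7 some final remarks. Appendix A proves a discrete form of (1.5), and Appendix B constructs comparison functions.

Throughout, $N$ is sufficiently large and all limits refer to $N\to\infty$. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $N$ and $\ell$, and $A\approx B$ if $A\lesssim B\lesssim A$. Functions on $\Omega_N$ are extended by zero unless we say otherwise.

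## 2. A Quadratic $C^0$ Interior Penalty Method on Inscribed Polygons

### 2.1. Polygons

Put $H=1/N$. The convex polygon $\Omega_N$ has corners $p_1,\dots,p_N\in\partial\Omega$ and sides of length $\approx H$. For the interior angle $\omega_\ell$ at $p_\ell$ we set

$$\epsilon_\ell=\pi-\omega_\ell,\qquad \lambda_\ell=\pi/\omega_\ell,\qquad \alpha_\ell=\lambda_\ell-1=\epsilon_\ell/\omega_\ell.$$

The arc cut off by a side contains exactly one point where the tangent is parallel to that side. These points divide $\partial\Omega$ into arcs $\Gamma_\ell\ni p_\ell$, and

$$\int_{\Gamma_\ell}\kappa\,ds=\epsilon_\ell,\qquad |\Gamma_\ell|\approx\epsilon_\ell\approx\alpha_\ell\approx H. \tag{2.1}$$

Near $p_\ell$ we use local coordinates $(x_1,x_2)=(r\cos\theta,r\sin\theta)$, centered at $p_\ell$, in which $\Omega_N\subset\{0<\theta<\omega_\ell\}$. On $\Gamma_\ell$ the outer normal is then $n=(0,-1)+O(H)$.

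Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,\frac12]$ and $\chi=0$ on $[1,\infty)$. Take a smooth partition of unity in the polar angle about a fixed point of $\Omega$. Its $\ell$th member is chosen to equal 1 within a distance $\approx H$ of the angle of $p_\ell$, and to be supported between the angles of $p_{\ell-1}$ and $p_{\ell+1}$. Multiplying by $\chi(\operatorname{dist}(x,\partial\Omega)/(2H))$ gives functions $\chi_\ell\in C^\infty(\bar\Omega)$. For suitable constants $c_0\le1\le C_0$ and

$$R=c_0H,\qquad S_\ell=\Omega_N\cap B(p_\ell,R),\qquad U_\ell=B(p_\ell,C_0H),$$

the following properties hold.

- The sets $S_\ell$ are disjoint circular sectors.
- The discs $U_\ell$ have bounded overlap, and $U_\ell\supset\Gamma_\ell\cup\operatorname{supp}\chi_\ell$.
- $|D^i\chi_\ell|\lesssim H^{-i}$ for $i\le3$, and $\chi_k=\delta_{k\ell}$ on $S_\ell$.
- $\sum_\ell\chi_\ell=1$ on $\partial\Omega_N$, and $\chi_\ell=0$ on the sides that do not contain $p_\ell$.

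The radial maps of the plane that take $\Omega_N$ to a disc are uniformly bi-Lipschitz. Hence the Poincaré and Sobolev inequalities and the extension theorem for $H^1(\Omega_N)$ hold with constants independent of $N$.

### 2.2. Triangulations

For each $N$, let $\mathcal T_h$ be a conforming triangulation of $\Omega_N$. We always assume that the angles of all triangles are bounded below independently of $N$, and that $h=\max_Th_T\to0$, where $h_T=\operatorname{diam}T$. We use the following notation.

- $\mathsf h$ is the function that equals $h_T$ on $T$.
- $\mathcal E_h^i$ is the set of interior edges.
- $h_\ell$ is the largest diameter of a triangle with vertex $p_\ell$.
- $d_\ell(x)=|x-p_\ell|+h_\ell$.
- $q_\ell=h_\ell^{2\alpha_\ell}$, and $q_N$ is the step function on $\partial\Omega$ that equals $q_\ell$ on $\Gamma_\ell$.

If $p_\ell\notin T$, then $\operatorname{dist}(p_\ell,T)\gtrsim h_T+h_\ell$. Indeed, the sum of the three hat functions of $T$ has gradient $O(1/h_T)$, the hat function of $p_\ell$ has gradient $O(1/h_\ell)$, and $\Omega_N$ is convex. Moreover, some edge at $p_\ell$ lies in a side of $\Omega_N$. Therefore

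$$\mathsf h\lesssim d_\ell\quad\text{in }\Omega_N,\qquad h_\ell\lesssim H. \tag{2.2}$$

In particular, $d_\ell$ is comparable to a constant on each triangle. A triangle that meets $U_\ell$ has diameter $O(H)$ and meets a bounded number of the discs $U_k$.

Let $r_\ell=c_1h_\ell$. The constant $c_1$ is so small that $2r_\ell\le R$, and that the closed disc of radius $r_\ell$ about $p_\ell$ meets only triangles with vertex $p_\ell$ and contains no other vertex and no edge midpoint. We put

$$\rho_\ell=(r_\ell/R)^{\alpha_\ell},\qquad\text{so that}\qquad \rho_\ell^2=q_\ell\big(1+O(H\log N)\big). \tag{2.3}$$

The meshes are called *admissible* if

$$\eta_N=H^2\sum_{\ell=1}^N\int_{\Omega_N\cap B(p_\ell,H)}\mathsf h^2\,d_\ell^{\,2\alpha_\ell-4}\,dx\longrightarrow0. \tag{2.4}$$

**Lemma 2.1.** *The meshes are admissible in each of the following cases.*

(i) *$\#\mathcal T_h=o(N^2)$.*

(ii) *There are $\mu_\ell\in(0,1]$, possibly depending on $N$, such that $\mathsf h\lesssim h_\ell^{\mu_\ell}d_\ell^{1-\mu_\ell}$ on $\Omega_N\cap B(p_\ell,H)$ and $\max_\ell h_\ell^{\mu_\ell}\to0$.*

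*Proof.* By (2.2), each triangle contributes $O(1)$ to a bounded number of the integrals in (2.4) and nothing to the others. This proves (i).

In case (ii), let $\Lambda=|\log h_\ell|$ and substitute $d_\ell=e^{-s}$. The $\ell$th integral is at most a constant times

$$\int_0^\Lambda e^{-2\mu_\ell(\Lambda-s)-2\alpha_\ell s}\,ds\le\frac{e^{-\mu_\ell\Lambda}}{2\alpha_\ell}+\frac{e^{-\alpha_\ell\Lambda}}{2\mu_\ell}\le\frac1{\alpha_\ell\mu_\ell\Lambda},$$

where we split the interval at $\Lambda/2$ and used $e^{-x}\le1/x$. Hence $\eta_N\lesssim\max_\ell|\log h_\ell^{\mu_\ell}|^{-1}$. $\square$

**Remark 2.1.** Case (ii) contains all quasi-uniform meshes, with $\mu_\ell=1$. It also contains the meshes that satisfy $\mathsf h\approx\bar h\,d_\ell^{1-\mu_\ell}$ on $\Omega_N\cap B(p_\ell,H)$ with $\bar h\to0$, whatever the exponents. The grading rule of [10] has this local form with $\mu_\ell<\alpha_\ell$.

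### 2.3. The Discrete Obstacle Problem

Let $V_h\subset H^1_0(\Omega_N)$ consist of the continuous piecewise quadratic functions, and write $v_T=v|_T$. On an interior edge with unit normal $n$ pointing from $T_-$ to $T_+$, we set $[\![\partial_nv]\!]=\partial_nv_{T_+}-\partial_nv_{T_-}$ and denote the mean of the two traces by $\{\!\{\cdot\}\!\}$. The symmetric bilinear form of [10] (see also [8, 15]) is determined by

$$a_h(v,v)=\sum_T\int_T|D^2v|^2\,dx+2\sum_{e\in\mathcal E_h^i}\int_e\{\!\{\partial_n^2v\}\!\}[\![\partial_nv]\!]\,ds+\sigma J(v). \tag{2.5}$$

The jump functional $J$ and the mesh-dependent norm are

$$J(v)=\sum_{e\in\mathcal E_h^i}|e|^{-1}\big\|[\![\partial_nv]\!]\big\|_{L_2(e)}^2,\qquad \|v\|_h^2=\sum_T\|D^2v\|^2_{L_2(T)}+J(v). \tag{2.6}$$

Let $J_T(v)$ and $J_p(v)$ be the parts of $J(v)$ that come from the edges of a triangle $T$ and from the edges at a vertex $p$. Tangential derivatives are continuous across edges, so an inverse estimate gives

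$$|\nabla v_T(p)-\nabla v_{T'}(p)|^2\lesssim J_p(v)\qquad\text{if }T,T'\text{ share the vertex }p. \tag{2.7}$$

Let $A_\ell^\pm(v)$ be the values at $p_\ell$ of the inward normal derivatives of $v$ on the two boundary edges at $p_\ell$. Let $A_\ell(v)$ be their mean. On a boundary edge the gradient of $v$ is normal to the edge, and the two normals enclose the angle $\epsilon_\ell$. Thus (2.7) implies

$$|A_\ell^+(v)-A_\ell^-(v)|^2+\epsilon_\ell^2A_\ell(v)^2\lesssim J_{p_\ell}(v). \tag{2.8}$$

For a fixed $\tau\in[0,1]$ we define

$$a_h^\tau(v,w)=a_h(v,w)+(1-\tau)\sum_{\ell=1}^N\epsilon_\ell A_\ell(v)A_\ell(w). \tag{2.9}$$

The method of [10] is the case $\tau=1$, and we call $\tau=0$ the *corrected method*. The penalty parameter $\sigma\ge\sigma_0$ is fixed. The threshold $\sigma_0$ depends only on $\Omega$, the bounds for the side lengths and the minimum angle. It is large enough for the standard estimate [8]

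$$a_h^\tau(v,v)\ge a_h(v,v)\gtrsim\|v\|_h^2\qquad\forall v\in V_h \tag{2.10}$$

and for one further requirement in the proof of Lemma 5.1.

Let $K_h$ be the set of $v\in V_h$ with $\psi_1\le v\le\psi_2$ at all vertices. It is nonempty by (1.3). The discrete state is

$$\bar y_h=\operatorname*{argmin}_{v\in K_h}F_h(v),\qquad F_h(v)=\frac\beta2a_h^\tau(v,v)+\frac\gamma2\|v\|^2-(f,v). \tag{2.11}$$

Two discrete controls are proposed in [10]. One is $-\Delta_h\bar y_h$, where $\Delta_h$ is the piecewise Laplacian. The other is the function $\bar u_h\in V_h$ with

$$(\bar u_h,v)=(\nabla\bar y_h,\nabla v)\qquad\forall v\in V_h. \tag{2.12}$$

In our results $\bar u_h$ stands for either of them.

## 3. A Family of Limit Obstacle Problems

By (1.5) we have $a_\Theta(v,v)\ge\|D^2v\|^2$, so (1.7) has a unique solution. Let $K^\circ$ be the set of $v\in C^\infty(\bar\Omega)\cap V$ with $\psi_1<v<\psi_2$ in $\bar\Omega$.

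**Lemma 3.1.** *In the $H^2$ norm, $K^\circ$ is dense in $K$, and $K^\circ\cap C_c^\infty(\Omega)$ is dense in $K\cap H_0^2(\Omega)$.*

*Proof.* Cut off $(\psi_1+\psi_2)/2$ in a strip along $\partial\Omega$ where $\psi_1<0<\psi_2$, and mollify. This gives some $v_0\in K^\circ\cap C_c^\infty(\Omega)$. For $v\in K$ and $0<s<1$, the function $(1-s)v+sv_0$ satisfies the constraints strictly on $\bar\Omega$. It remains to use the embedding $H^2(\Omega)\subset C(\bar\Omega)$ and the density of $C^\infty(\bar\Omega)\cap V$ in $V$, or of $C_c^\infty(\Omega)$ in $H_0^2(\Omega)$. $\square$

**Lemma 3.2.** *Let all coefficients below belong to $L_\infty(\partial\Omega)$ and be at most 1.*

(i) *If $\Theta_N\to\Theta$ weak-$*$, then $y[\Theta_N]\to y[\Theta]$ in $H^2(\Omega)$.*

(ii) *We have $y[\Theta']=y[\Theta]$ if and only if $(\Theta'-\Theta)\,\partial_ny[\Theta]=0$ a.e. on $\partial\Omega$.*

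*Proof.* Let $y=y[\Theta]$ and $w=y[\Theta']-y$. Adding the two variational inequalities gives

$$\|D^2w\|^2\le a_{\Theta'}(w,w)\le\int_{\partial\Omega}(\Theta'-\Theta)\kappa\,\partial_ny\,\partial_nw\,ds.$$

Hence $\|w\|_{H^2(\Omega)}\lesssim\|(\Theta'-\Theta)\kappa\,\partial_ny\|_{H^{-1/2}(\partial\Omega)}$. This proves sufficiency in (ii). It also proves (i), since $L_2(\partial\Omega)$ is compactly embedded in $H^{-1/2}(\partial\Omega)$.

Conversely, let $w=0$. By (1.3), both Euler equations hold for smooth test functions $\phi\in V$ supported near $\partial\Omega$. Their difference is $\int_{\partial\Omega}(\Theta'-\Theta)\kappa\,\partial_ny\,\partial_n\phi\,ds=0$, and $\partial_n\phi$ can be any smooth function. $\square$

The next lemma shows that the errors found below come from the discretization, and not from the change of domain.

**Lemma 3.3.** *The exact optimal states on $\Omega_N$ converge uniformly to $\bar y$, and the exact optimal controls converge to $\bar u$ in $L_2(\Omega)$.*

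*Proof.* Let $\mathcal S_N$ and $\mathcal S$ be the solution operators of the Dirichlet problem for $-\Delta$ on $\Omega_N$ and $\Omega$. By (1.4) and the Sobolev inequality, the maps $\mathcal S_N:L_2(\Omega)\to W_0^{1,4}(\Omega)$ are uniformly bounded. If $u_N\rightharpoonup u$ in $L_2(\Omega)$, compactness and testing with $C_c^\infty(\Omega)$ therefore show that $\mathcal S_Nu_N\to\mathcal Su$ uniformly.

For $v\in K^\circ$, the control $-\Delta v$ is thus feasible on $\Omega_N$ for large $N$. By Lemma 3.1, the upper limit of the optimal values, normalized as in (1.7), is at most $F_0(\bar y)$. So the optimal controls are bounded. Every weak cluster point is feasible on $\Omega$ and equals $\bar u$ by lower semicontinuity. The optimal values then converge, and hence so do the norms of the controls. $\square$

## 4. Preliminary Estimates

For $v\in V_h$ we define a piecewise constant function $L_hv$ by

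$$L_hv|_T=\Delta v_T+\frac1{2|T|}\sum_{e\in\mathcal E_h^i,\ e\subset\partial T}\int_e[\![\partial_nv]\!]\,ds.$$

The Cauchy–Schwarz inequality gives

$$\|L_hv-\Delta_hv\|^2\lesssim J(v). \tag{4.1}$$

Although $\Omega_N$ is a polygon, the discrete form obeys an analogue of (1.5), with the curvature concentrated at the corners. The proof is in Appendix A.

**Lemma 4.1.** *There is a constant $C_1$, independent of $N$ and $\sigma$, such that for all $v\in V_h$*

$$a_h^\tau(v,v)=\|L_hv\|^2-\tau\sum_\ell\epsilon_\ell A_\ell(v)^2+s_h(v),\qquad |s_h(v)-\sigma J(v)|\le C_1J(v). \tag{4.2}$$

**Lemma 4.2.** *For $v\in V_h$ and $k\in H_0^1(\Omega_N)$,*

$$\big|(\nabla v,\nabla k)+(L_hv,k)\big|\lesssim\sum_TJ_T(v)^{1/2}\,h_T\|\nabla k\|_{L_2(T)}. \tag{4.3}$$

*Proof.* Let $\bar k_T$ be the mean of $k$ on $T$. After integration by parts on each triangle, the expression inside the absolute value equals

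$$-\frac12\sum_T\sum_{e\in\mathcal E_h^i,\ e\subset\partial T}\int_e[\![\partial_nv]\!]\,(k-\bar k_T)\,ds.$$

Now use $\|k-\bar k_T\|_{L_2(e)}\lesssim h_T^{1/2}\|\nabla k\|_{L_2(T)}$. $\square$

We measure the slope of a continuous function at distance $r\le R$ from $p_\ell$ by

$$M_\ell(v;r)=\frac2{\omega_\ell r}\int_0^{\omega_\ell}v(r,\theta)\sin(\lambda_\ell\theta)\,d\theta.$$

For a linear function in the local coordinates,

$$M_\ell(g\cdot x;r)=g_2+O(H|g|). \tag{4.4}$$

Let $M(v)$ be the step function on $\partial\Omega$ that equals $M_\ell(v;R)$ on $\Gamma_\ell$.

**Lemma 4.3.** *We have $\|v\|\lesssim\|v\|_h$ on $V_h$. If $v_N\in V_h$ and $\|v_N\|_h\lesssim1$, then there is $v\in V$ such that, along a subsequence,*

$$v_N\to v\ \text{ in }H^1(\Omega)\cap C(\bar\Omega),\qquad L_hv_N\rightharpoonup\Delta v\ \text{ in }L_2(\Omega),\qquad M(v_N)\to-\partial_nv\ \text{ in }L_2(\partial\Omega). \tag{4.5}$$

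*Proof.* Let $G_N$ be a continuous piecewise linear vector field whose value at each vertex is one of the values of $\nabla v_N$ there. By (2.7),

$$\sum_T\|G_N-\nabla v_N\|_{L_\infty(T)}^2\lesssim J(v_N). \tag{4.6}$$

An inverse estimate gives $|G_N|_{H^1(\Omega_N)}\lesssim\|v_N\|_h$. Since $\nabla v_N$ has mean zero, the Poincaré inequality yields the same bound for the full norm. We extend $G_N$ to $\mathbb R^2$ with $\|G_N\|_{H^1(\mathbb R^2)}\lesssim\|v_N\|_h$. Together with (4.6), this gives $\|\nabla v_N\|_{L_4(\Omega)}\lesssim\|v_N\|_h$ and hence the first assertion.

Along a subsequence, $v_N$ converges uniformly to some $v\in H_0^1(\Omega)$, and $G_N$ converges weakly in $H^1(\Omega)$ and strongly in $L_2(\Omega)$ and $L_2(\partial\Omega)$. By (4.6) and $|\Omega\setminus\Omega_N|\to0$, we have $\|G_N-\nabla v_N\|\to0$. So the limit of $G_N$ is $\nabla v$, the function $v$ lies in $V$, and $v_N\to v$ in $H^1(\Omega)$. The sequence $L_hv_N$ is bounded by (4.1), and (4.3) with $k\in C_c^\infty(\Omega)$ identifies its weak limit.

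Let $g_\ell$ be the mean of $G_N$ on $U_\ell$, and put

$$e_\ell=|G_N|_{H^1(U_\ell)}+\|G_N-\nabla v_N\|_{L_\infty(S_\ell)}.$$

Bounded overlap and (4.6) give $\sum_\ell e_\ell^2\lesssim1$. Since $v_N(p_\ell)=0$, the scaled trace, Morrey and Sobolev–Poincaré inequalities yield

$$\|G_N-g_\ell\|_{L_2(\Gamma_\ell)}^2\lesssim He_\ell^2,\qquad \|v_N-g_\ell\cdot x\|_{L_\infty(S_\ell)}\lesssim H^{1/2}\|\nabla v_N-g_\ell\|_{L_4(S_\ell)}\lesssim He_\ell.$$

By (4.4), it follows that $|M(v_N)+G_N\cdot n|\lesssim e_\ell+|G_N-g_\ell|+H|G_N|$ on $\Gamma_\ell$. Thus $\|M(v_N)+G_N\cdot n\|_{L_2(\partial\Omega)}^2\lesssim H$, which proves the last limit. $\square$

To compare the outer slope $M_\ell(v;R)$ with the inner slope $A_\ell(v)$, we use a truncated dual singular function. Let $k_\ell\in H_0^1(\Omega_N)$ vanish outside $S_\ell$, and on $S_\ell$ let

$$k_\ell=\frac{\epsilon_\ell^{1/2}r_\ell^{\alpha_\ell}}{\pi}\,\phi(r)\sin(\lambda_\ell\theta),\qquad \phi(r)=r^{\lambda_\ell}\big(\max(r,r_\ell)^{-2\lambda_\ell}-R^{-2\lambda_\ell}\big).$$

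We put $t_\ell=\|k_\ell\|$ and $\zeta_\ell=\|\mathsf h\nabla k_\ell\|$.

**Lemma 4.4.** *If $v$ is Lipschitz and vanishes on $\partial\Omega_N$, then*

$$(\nabla v,\nabla k_\ell)=\epsilon_\ell^{1/2}\big(M_\ell(v;r_\ell)-\rho_\ell M_\ell(v;R)\big). \tag{4.7}$$

*Moreover,*

$$t_\ell^2=\tfrac14(1-\rho_\ell^2)+O(H),\qquad \zeta_\ell\lesssim1,\qquad \sum_\ell\epsilon_\ell\rho_\ell^2\zeta_\ell^2\lesssim\eta_N. \tag{4.8}$$

*Proof.* We omit the index on $\alpha,\lambda,\omega,\epsilon,\rho$. The function $k_\ell$ is harmonic for $r<r_\ell$ and for $r_\ell<r<R$. We have

$$\phi'(r_\ell-)-\phi'(r_\ell+)=2\lambda r_\ell^{-\lambda-1},\qquad \phi'(R-)=-2\lambda R^{-\lambda-1}.$$

Green's formula on the two regions and $\lambda\omega=\pi$ give (4.7).

Next, $0\le\phi\le r_\ell^{-\lambda}$ on $(0,r_\ell)$, and $r^{-2\lambda}-2R^{-2\lambda}\le\phi^2\le r^{-2\lambda}$ on $(r_\ell,R)$. Therefore

$$t_\ell^2=\frac{\epsilon\omega}{2\pi^2}\,r_\ell^{2\alpha}\int_0^R\phi^2r\,dr=\frac{\epsilon\omega}{2\pi^2}\Big(\frac{1-\rho^2}{2\alpha}+O(1)\Big).$$

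Since $\epsilon=\alpha\omega$, this is the first claim in (4.8).

Finally, $|\nabla k_\ell|^2\lesssim\epsilon\,d_\ell^{-4}(h_\ell/d_\ell)^{2\alpha}$. With (2.2) this gives

$$\zeta_\ell^2\lesssim\epsilon\int_{h_\ell}^\infty(h_\ell/s)^{2\alpha}\,\frac{ds}s=\frac\omega2.$$

Using instead $h_\ell\le d_\ell$ and $\rho^2\lesssim d_\ell^{2\alpha}$, we obtain $\epsilon\rho^2\zeta_\ell^2\lesssim H^2\int_{S_\ell}\mathsf h^2d_\ell^{2\alpha-4}\,dx$. Summation gives the last claim. $\square$

**Lemma 4.5.** *For $v\in V_h$, let $b_\ell=\epsilon_\ell^{1/2}\rho_\ell M_\ell(v;R)$. Then*

$$\epsilon_\ell^{1/2}A_\ell(v)=b_\ell-(L_hv,k_\ell)+\xi_\ell+\delta_\ell, \tag{4.9}$$

*where $|\xi_\ell|\le\zeta_\ell j_\ell$ with $\sum_\ell j_\ell^2\lesssim J(v)$, and $\sum_\ell\delta_\ell^2\lesssim H\|v\|_h^2$.*

*Proof.* Put

$$\xi_\ell=(\nabla v,\nabla k_\ell)+(L_hv,k_\ell),\qquad \delta_\ell=\epsilon_\ell^{1/2}\big(A_\ell(v)-M_\ell(v;r_\ell)\big).$$

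Then (4.9) follows from (4.7). Lemma 4.2 gives the bound for $\xi_\ell$ with $j_\ell^2=C\sum_{T\cap S_\ell\ne\emptyset}J_T(v)$.

Let $E_\ell^2=J_{p_\ell}(v)+\sum_{T\ni p_\ell}\|D^2v\|_{L_2(T)}^2$, and let $A_\ell^+$ belong to the side $\theta=0$. Taylor's formula on each triangle at $p_\ell$ and (2.7) give $|v-A_\ell^+(v)x_2|\lesssim r_\ell E_\ell$ for $r\le r_\ell$. By (4.4) and (2.8), it follows that $|A_\ell(v)-M_\ell(v;r_\ell)|\lesssim E_\ell$. Since $\sum_\ell E_\ell^2\lesssim\|v\|_h^2$, the bound for $\delta_\ell$ follows. $\square$

## 5. Convergence Analysis

For $q\in[0,1]$ we define

$$\Theta^\tau(q)=\frac{4\tau q}{4-\tau+\tau q},\qquad \Xi^\tau(q)=\frac{4\tau^2q(1-q)}{(4-\tau+\tau q)^2}, \tag{5.1}$$

and we write $\Theta_N=\Theta^\tau(q_N)$ and $\Xi_N=\Xi^\tau(q_N)$. Note that $0\le\Theta_N\le1$. The main theorem follows from two matching bounds for the energy, which we state first and prove afterwards.

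**Lemma 5.1.** *Let the meshes be admissible and $\sigma\ge\sigma_0$. Suppose that $v_N\in V_h$, $\|v_N\|_h\lesssim1$ and (4.5) holds. Then there are $w_N^*\in H_0^1(\Omega_N)$, vanishing outside $\bigcup_\ell S_\ell$, such that*

$$\|w_N^*\|^2=\int_{\partial\Omega}\Xi_N\kappa(\partial_nv)^2\,ds+o(1),\qquad \|\mathsf h\nabla w_N^*\|\to0, \tag{5.2}$$

$$a_h^\tau(v_N,v_N)\ge a_{\Theta_N}(v,v)+J(v_N)+\tfrac13\|L_hv_N-\Delta v-w_N^*\|^2+o(1). \tag{5.3}$$

**Lemma 5.2.** *Let the meshes be admissible. For each $v\in C^\infty(\bar\Omega)\cap V$ there are $v_N\in V_h$ with $v_N\to v$ uniformly and*

$$a_h^\tau(v_N,v_N)=a_{\Theta_N}(v,v)+o(1). \tag{5.4}$$

**Theorem 5.1.** *Let the polygons and meshes be as in Sect. 2, let the meshes be admissible, and fix $\sigma\ge\sigma_0$ and $\tau\in[0,1]$. Put $y_N=y[\Theta_N]$. Then*

$$\|\bar y_h-y_N\|_{H^1(\Omega)}+\|\bar y_h-y_N\|_{L_\infty(\Omega)}\to0. \tag{5.5}$$

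*The function $\bar u_h+\Delta y_N$ tends to zero weakly in $L_2(\Omega)$, its $L_2$ norm on $\Omega\setminus\bigcup_\ell S_\ell$ tends to zero, and*

$$\|\bar u_h+\Delta y_N\|^2=\int_{\partial\Omega}\Xi_N\,\kappa\,(\partial_ny_N)^2\,ds+o(1). \tag{5.6}$$

*Proof.* It suffices to show that every subsequence has a further subsequence along which the assertions hold. We may thus assume that $\Theta_N\to\Theta$ weak-$*$. By Lemma 3.2, $y_N\to y=y[\Theta]$ in $H^2(\Omega)$.

For $v\in K^\circ$, the functions of Lemma 5.2 belong to $K_h$ when $N$ is large. Hence $\limsup F_h(\bar y_h)\le F_\Theta(v)$, and Lemma 3.1 gives

$$\limsup F_h(\bar y_h)\le F_\Theta(y). \tag{5.7}$$

By (2.10) and Lemma 4.3, $\|\bar y_h\|_h$ is bounded, and we may assume that $\bar y_h$ converges to some $v\in V$ in the sense of (4.5). The convergence is uniform and the vertices become dense, so $v\in K$. Lemma 5.1 gives

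$$F_h(\bar y_h)\ge F_\Theta(v)+\frac\beta2\Big(J(\bar y_h)+\tfrac13\|L_h\bar y_h-\Delta v-w_N^*\|^2\Big)+o(1).$$

Comparison with (5.7) shows that $v=y$, which proves (5.5). It also shows that

$$J(\bar y_h)\to0,\qquad \|L_h\bar y_h-\Delta y-w_N^*\|\to0. \tag{5.8}$$

We claim that

$$\|\bar u_h+\Delta y+w_N^*\|\to0. \tag{5.9}$$

For $\bar u_h=-\Delta_h\bar y_h$ this follows from (4.1) and (5.8). For the control (2.12), let $Q_h$ be the orthogonal projection of $L_2(\Omega)$ onto $V_h$. Lemma 4.2 and an inverse estimate give

$$\|\bar u_h+Q_hL_h\bar y_h\|\lesssim J(\bar y_h)^{1/2}.$$

Furthermore, $Q_h\Delta y\to\Delta y$ because $C_c^\infty(\Omega)$ is dense in $L_2(\Omega)$. The local interpolation estimates of [22] and (5.2) give $\|w_N^*-Q_hw_N^*\|\lesssim\|\mathsf h\nabla w_N^*\|\to0$. So (5.9) holds in this case too.

The functions $w_N^*$ are bounded in $L_2(\Omega)$ and vanish outside $\bigcup_\ell S_\ell$, whose area is $O(H)$. The remaining assertions therefore follow from (5.2) and (5.9). $\square$

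Lemma 5.2 is proved in Appendix B. We now prove the lower bound.

*Proof of Lemma 5.1.* Let $w_N=L_hv_N-\Delta v$. Since $w_N\rightharpoonup0$,

$$\|L_hv_N\|^2=\|\Delta v\|^2+\|w_N\|^2+o(1). \tag{5.10}$$

By (4.8) we may assume that $t_\ell^2\le\frac13$. Then $\sum_\ell(\Delta v,k_\ell)^2\le\|\Delta v\|^2_{L_2(\bigcup S_\ell)}\to0$. Apply Lemma 4.5 to $v_N$. The sums of the squares of $b_\ell$, $(w_N,k_\ell)$ and $\xi_\ell$ are bounded, so

$$\sum_\ell\epsilon_\ell A_\ell(v_N)^2=\sum_\ell\big(b_\ell-(w_N,k_\ell)+\xi_\ell\big)^2+o(1). \tag{5.11}$$

Define

$$\hat b_\ell=\frac{b_\ell}{1-\tau t_\ell^2},\qquad w_N^*=-\tau\sum_\ell\hat b_\ell k_\ell,\qquad X_\ell=\|w_N-w_N^*\|_{L_2(S_\ell)}.$$

Then $b_\ell-(w_N^*,k_\ell)=\hat b_\ell$ and $|\hat b_\ell|\le\frac32|b_\ell|$. Completing the square, we find

$$\begin{aligned}\|w_N\|_{L_2(S_\ell)}^2-\tau\big(b_\ell-(w_N,k_\ell)\big)^2&=-\tau b_\ell\hat b_\ell+X_\ell^2-\tau(w_N-w_N^*,k_\ell)^2\\&\ge-\tau b_\ell\hat b_\ell+\tfrac23X_\ell^2.\end{aligned}$$

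We have $|b_\ell-(w_N,k_\ell)|\le\frac32|b_\ell|+t_\ell X_\ell$. Adding $\xi_\ell$ to $b_\ell-(w_N,k_\ell)$ therefore increases its square by at most

$$3|b_\ell|\zeta_\ell j_\ell+2t_\ell X_\ell\zeta_\ell j_\ell+\zeta_\ell^2j_\ell^2\le3\zeta_\ell^2b_\ell^2+\tfrac13X_\ell^2+(1+2\zeta_\ell^2)j_\ell^2.$$

By (4.8) and Lemma 4.5, $\sum_\ell(1+2\zeta_\ell^2)j_\ell^2\le C_2J(v_N)$ with $C_2$ independent of $N$ and $\sigma$. We require $\sigma_0\ge C_1+C_2+1$. Then (4.2), (5.10) and (5.11) yield

$$a_h^\tau(v_N,v_N)\ge\|\Delta v\|^2-\tau\sum_\ell b_\ell\hat b_\ell+J(v_N)+\tfrac13\|w_N-w_N^*\|^2-3\sum_\ell\zeta_\ell^2b_\ell^2+o(1). \tag{5.12}$$

Let $Z_N$ be the step function with values $\rho_\ell^2\zeta_\ell^2$ on $\Gamma_\ell$. By (4.8) and (2.4), it is uniformly bounded and tends to zero in $L_1(\partial\Omega)$. Since $M(v_N)$ converges in $L_2(\partial\Omega)$, (2.1) gives

$$\sum_\ell\zeta_\ell^2b_\ell^2=\int_{\partial\Omega}Z_N\,\kappa\,M(v_N)^2\,ds\to0.$$

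This removes the last sum in (5.12) and proves that $\|\mathsf h\nabla w_N^*\|\to0$.

Finally, (2.3) and (4.8) imply, uniformly in $\ell$,

$$\frac{\tau\rho_\ell^2}{1-\tau t_\ell^2}=\Theta^\tau(q_\ell)+o(1),\qquad \frac{\tau^2\rho_\ell^2t_\ell^2}{(1-\tau t_\ell^2)^2}=\Xi^\tau(q_\ell)+o(1).$$

Multiply by $\epsilon_\ell M_\ell(v_N;R)^2$, sum over $\ell$, and use (2.1) and (4.5). The first relation gives $\tau\sum_\ell b_\ell\hat b_\ell=\int_{\partial\Omega}\Theta_N\kappa(\partial_nv)^2\,ds+o(1)$, which turns (5.12) into (5.3). The second gives the first part of (5.2). $\square$

We can now decide when the method of [10] finds the optimal control.

**Corollary 5.1.** *Under the assumptions of Theorem 5.1 with $\tau=1$, the following are equivalent:*

(a) *$\bar y_h\to\bar y$ in $L_2(\Omega)$;*

(b) *$\bar u_h\to\bar u$ in $L_2(\Omega)$;*

(c) *$\int_{\partial\Omega}q_N(\partial_n\bar y)^2\,ds\to0$.*

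*If $\partial_n\bar y\not\equiv0$ and the meshes are quasi-uniform, these conditions hold if and only if $|\log h|/N\to\infty$.*

*Proof.* By (5.5) and Lemma 3.2, (a) holds if and only if $\Theta\,\partial_n\bar y=0$ for every weak-$*$ cluster point $\Theta$ of $\Theta_N$. Since $q_N\le\Theta_N\le\frac43q_N$, this is equivalent to (c). In that case $y_N\to\bar y$ in $H^2(\Omega)$, and (b) follows from (5.6) and $\Xi_N\le q_N$. Conversely, (b) implies $\Delta y_N\rightharpoonup\Delta\bar y$ and hence (a).

For quasi-uniform meshes, $|\log q_\ell|\approx|\log h|/N$ for all $\ell$. This gives the last assertion. $\square$

The condition $\partial_n\bar y\not\equiv0$ holds, for instance, whenever $\int_\Omega\bar u\,dx\ne0$. By Lemma 3.2 it is equivalent to $y[1]\ne\bar y$.

**Corollary 5.2.** *Let $\tau=1$ and $\sigma\ge\sigma_0$.*

(i) *For any meshes as in Sect. 2.2 with $\#\mathcal T_h=o(N^2)$, we have $\bar y_h\to y[1]$ uniformly and $\bar u_h\to-\Delta y[1]$ in $L_2(\Omega)$.*

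(ii) *If $n_N/N^2\to\infty$, there are admissible meshes with $\#\mathcal T_h\le n_N$ for large $N$ on which $\bar y_h\to\bar y$ uniformly and $\bar u_h\to\bar u$ in $L_2(\Omega)$.*

*Proof.* (i) The meshes are admissible by Lemma 2.1. We have

$$\int_{S_\ell}d_\ell^{-2}\,dx\ge\omega_\ell\big(\log(R/h_\ell)-1\big).$$

By (2.2), each triangle contributes $O(1)$ to a bounded number of these integrals. Hence $\sum_\ell|\log h_\ell|\lesssim\#\mathcal T_h+N\log N$, and

$$\int_{\partial\Omega}(1-q_N)\kappa\,ds\le2\sum_\ell\epsilon_\ell\alpha_\ell|\log h_\ell|\lesssim\frac{\#\mathcal T_h+N\log N}{N^2}\to0.$$

So the bounded functions $\Theta_N$ and $\Xi_N$ tend to 1 and 0 in $L_1(\partial\Omega)$. Theorem 5.1 and Lemma 3.2 give the assertion.

(ii) Start from a quasi-uniform mesh of size $\approx H$ (see, e.g., [11]) in which no triangle touches two corners. From each triangle at a corner, cut off the similar triangle of half the size at that corner, and divide the remaining trapezoid by a diagonal. Do this $mN$ times, where $m$ is a positive integer. Then divide every triangle into $m^2$ congruent ones.

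The resulting mesh is conforming, its angles are bounded below independently of $m$ and $N$, and it has $O(m^3N^2)$ triangles. It satisfies $h_\ell\le2^{-mN}$ and $\mathsf h\lesssim d_\ell/m+h_\ell$. Thus $q_\ell\le e^{-cm}$ and $\eta_N\lesssim m^{-2}+H$. Let $m\to\infty$ slowly enough and apply Corollary 5.1 and (5.5). $\square$

Since $\Theta^0=\Xi^0=0$, Theorem 5.1 also provides a remedy.

**Corollary 5.3.** *For the corrected method with $\sigma\ge\sigma_0$ on any admissible meshes, $\bar y_h\to\bar y$ in $H^1(\Omega)\cap C(\bar\Omega)$ and $\bar u_h\to\bar u$ in $L_2(\Omega)$.*

**Remark 5.1.** The proof of Theorem 5.1 uses the bilinear form only through (2.10) and (4.2). For a plate with Poisson ratio $\nu\in[0,1)$, one replaces $|D^2v|^2$ in (2.5) by $(1-\nu)|D^2v|^2+\nu(\Delta v)^2$, and $\partial_n^2v$ by $(1-\nu)\partial_n^2v+\nu\Delta v$. This form is coercive for large $\sigma$, and by Appendix A it satisfies (4.2) with $\tau=1-\nu$. Hence the theorem holds for it with

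$$\Theta_N=\frac{4(1-\nu)q_N}{3+\nu+(1-\nu)q_N}.$$

We end this section with conforming elements. Let $W_h\subset H^2(\Omega_N)\cap H_0^1(\Omega_N)$ be the quintic Argyris space. Let $y_h^c$ solve (2.11) with $V_h$ replaced by $W_h$ and $a_h^\tau(v,v)$ replaced by $\int_{\Omega_N}|D^2v|^2\,dx$.

**Theorem 5.2.** *Let the polygons and meshes be as in Sect. 2. The following limits hold in $H^1(\Omega)\cap C(\bar\Omega)$.*

(i) *If the meshes are admissible and $\limsup\max_\ell q_\ell<1$, then $y_h^c-y[-4q_N/(1-q_N)]\to0$.*

(ii) *If $\min_\ell q_\ell\to1$, then $y_h^c$ converges to the minimizer of $F_0$ over $K\cap H_0^2(\Omega)$, which solves the clamped obstacle problem.*

*Proof.* On $W_h$ we take $L_h=\Delta$ and $J=0$. The energy equals $\|\Delta v\|^2$ by (1.4), and Lemma 4.3 holds with $G_N=\nabla v_N$. Every $v\in W_h$ has $\nabla v(p_\ell)=0$, so an inverse estimate gives $|M_\ell(v;r_\ell)|\lesssim E_\ell$. Thus (4.9) holds with $A_\ell(v)=\xi_\ell=0$. For a bounded sequence satisfying (4.5), and with $w_N=\Delta v_N-\Delta v$, we obtain as before

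$$\sum_\ell\big(b_\ell-(w_N,k_\ell)\big)^2\to0. \tag{5.13}$$

In case (i) the numbers $t_\ell$ are bounded below. Hence

$$\|w_N\|^2\ge\sum_\ell\frac{(w_N,k_\ell)^2}{t_\ell^2}=\int_{\partial\Omega}\frac{4q_N}{1-q_N}\,\kappa(\partial_nv)^2\,ds+o(1).$$

With (5.10), this is the required lower bound for the energy. The matching upper bound is given in Remark B.1. We conclude as in the proof of (5.5).

In case (ii) we have $\max_\ell t_\ell\to0$ and $\min_\ell\rho_\ell\to1$. Then (5.13) gives $\sum_\ell b_\ell^2\to0$, and so $\partial_nv=0$. The lower bound follows from (5.10). For the upper bound we interpolate the functions in $K^\circ\cap C_c^\infty(\Omega)$ and use Lemma 3.1. $\square$

## 6. Examples

The examples are evaluated in closed form from the preceding results, with $\tau=1$.

**Example 1.** Let $\Omega$ be the unit disc, $\Omega_N$ a regular polygon, and the meshes quasi-uniform. Then $\alpha_\ell=2/(N-2)$. Suppose that $h^{4/(N-2)}\to q\in[0,1]$. Take $\beta=1$, $\gamma=0$, $f=1$ and the inactive bounds $\psi_2=-\psi_1=1$. For constant $\Theta$ the natural boundary condition is $\Delta y=\Theta\,\partial_ny$, and

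$$y[\Theta]=\frac{(1-|x|^2)(c-|x|^2)}{64},\qquad c=\frac{6-\Theta}{2-\Theta}.$$

Theorems 5.1 and 5.2 give

$$64\,\bar y_h(0)\to\frac{9+q}{3-q},\qquad 64\,y_h^c(0)\to\frac{3-q}{1+q}.$$

As $q$ decreases from 1 to 0, the first limit moves from the simply supported value 5 to the value 3 of Babuška's paradox. The second moves from the clamped value 1 to 3. The first limit is within ten percent of 3 only for $q\le9/43$. For $N=100$, this value of $h^{4/(N-2)}$ corresponds to $h<10^{-16}$.

**Example 2.** Consider the graded meshes of Remark 2.1 with a common exponent $\mu$, and let $\partial_n\bar y\not\equiv0$. Here $h_\ell^\mu\approx\bar h$. By Corollary 5.1, the method finds the optimal control if and only if

$$\frac{|\log\bar h|}{\mu N}\to\infty.$$

If $\bar h$ is a negative power of $N$, every fixed exponent $\mu$ fails. The rule $\mu<\min_\ell\alpha_\ell$ from [10] succeeds whenever $\bar h\to0$.

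## 7. Concluding Remarks

By (5.9), the spikes in the discrete control are multiples of the functions $k_\ell$, which are truncations of $r^{-\pi/\omega_\ell}\sin(\pi\theta/\omega_\ell)$. For $\tau=1$ we have $\Xi_N=\Theta_N(1-\Theta_N)/3$, so their weight is largest halfway through the transition. For small $q$, the limit formulas give a state error of order $q$ and a control error of order $\sqrt q$. This is consistent with the orders $h^{2\alpha}$ in the maximum norm and $h^\alpha$ for the control that were observed on a pentagon in [10, Example 5]. Our theorems concern $N\to\infty$, however. They do not prove those orders on a fixed polygon, and they give no rate for the remainders.

Condition (2.4) can fail for meshes with $h_T$ comparable to the distance from the corner over about $N$ or more dyadic layers. We make no claim for such meshes, and we expect the coefficient in (1.8) to depend on the refinement pattern there. Polyhedral approximations in three dimensions also remain to be studied.

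## APPENDIX

## A. A Discrete Curvature Identity

We prove Lemma 4.1. Write $a\times b=a_1b_2-a_2b_1$ and $g_T=\nabla v_T$. Since $g_T$ is affine, the formula for the signed area of its image gives

$$\int_T\big(|D^2v|^2-(\Delta v)^2\big)\,dx=-2\int_T\det D^2v\,dx=-\sum_{p\to p'}g_T(p)\times g_T(p'),$$

where the edges $p\to p'$ of $T$ are traversed counterclockwise. We sum over $T$. A boundary edge contributes nothing, because both gradients are normal to it.

Let $e$ be an interior edge from $p$ to $p'$, with unit tangent $t$ and with $T_+$ on its left. Write $g_\pm=g_{T_\pm}$, $\bar g=(g_++g_-)/2$ and $j=g_+-g_-=[\![\partial_nv]\!]\,n$. The contribution of $e$ is

$$\begin{aligned}&-\bar g(p)\times j(p')-j(p)\times\bar g(p')\\&\qquad=\big(\bar g(p')-\bar g(p)\big)\times\big(j(p)+j(p')\big)+\bar g(p)\times j(p)-\bar g(p')\times j(p')\\&\qquad=2\int_e\partial_t^2v\,[\![\partial_nv]\!]\,ds+g_-(p)\times g_+(p)+g_+(p')\times g_-(p').\end{aligned}$$

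In each of the last two terms, the factors appear in counterclockwise order about the vertex.

Let $g_1,\dots,g_k$ be the gradients at a vertex $p$ in counterclockwise order. At an interior vertex we repeat the first triangle at the end, so that $g_k=g_1$. The terms belonging to $p$ add up to

$$\sum_{i=1}^{k-1}g_i\times g_{i+1}=g_1\times g_k+\sum_{i=1}^{k-1}(g_i-g_1)\times(g_{i+1}-g_1).$$

The last sum is $O(J_p(v))$ by (2.7). The product $g_1\times g_k$ vanishes unless $p$ is a corner. At $p_\ell$ we have $g_1=A_\ell^+(v)(0,1)$ and $g_k=A_\ell^-(v)(\sin\omega_\ell,-\cos\omega_\ell)$. By (2.8),

$$g_1\times g_k=-\sin\epsilon_\ell\,A_\ell^+(v)A_\ell^-(v)=-\epsilon_\ell A_\ell(v)^2+O(J_{p_\ell}(v)).$$

Inserting these identities in (2.5), we obtain

$$a_h(v,v)=\|\Delta_hv\|^2+2\sum_{e\in\mathcal E_h^i}\int_e\{\!\{\Delta v\}\!\}[\![\partial_nv]\!]\,ds-\sum_\ell\epsilon_\ell A_\ell(v)^2+\sigma J(v)+O(J(v)).$$

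Because $\Delta_hv$ is piecewise constant, the first two terms on the right add up to $\|L_hv\|^2-\|L_hv-\Delta_hv\|^2$. Now (4.2) follows from (4.1) and (2.9). $\square$

## B. Comparison Functions

We prove Lemma 5.2. Constants in this appendix may depend on $v$.

*The profile at a corner.* Let $m_\ell=-\partial_nv(p_\ell)$ and $c_\ell=\Theta^\tau(\rho_\ell^2)/4$, so that $|c_\ell|\lesssim\rho_\ell^2$. Define

$$z_\ell=m_\ell\,rP_\ell(r)\sin(\lambda_\ell\theta),\qquad P_\ell(r)=(1-c_\ell)(r/R)^{\alpha_\ell}+c_\ell(r/R)^{-\alpha_\ell}.$$

This function vanishes on both sides at $p_\ell$. We have

$$\Delta z_\ell=-4\alpha_\ell m_\ell c_\ell R^{\alpha_\ell}r^{-\lambda_\ell}\sin(\lambda_\ell\theta),$$

and therefore

$$\int_{S_\ell\cap\{r>r_\ell\}}(\Delta z_\ell)^2\,dx=4\epsilon_\ell m_\ell^2c_\ell^2(\rho_\ell^{-2}-1). \tag{B.1}$$

From the definition of $c_\ell$ we obtain

$$P_\ell(r_\ell)=\frac{4\rho_\ell}{4-\tau+\tau\rho_\ell^2},\qquad 4c_\ell^2(\rho_\ell^{-2}-1)-\tau P_\ell(r_\ell)^2=-\Theta^\tau(\rho_\ell^2). \tag{B.2}$$

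On the set $\frac12\le r\le1$, $0\le\theta\le\omega_\ell$, the functions $r^{1\pm\alpha_\ell}\sin(\lambda_\ell\theta)$ differ from $x_2$ by $O(H)$ in $C^3$. For $r_\ell\le s\le C_0H$ we also have $|c_\ell|(s/R)^{-\alpha_\ell}\lesssim(s/R)^{\alpha_\ell}\lesssim s^{\alpha_\ell}$. By scaling, for such $s$,

$$\big|D^i\big(z_\ell-m_\ell P_\ell(s)x_2\big)\big|\lesssim Hs^{\alpha_\ell+1-i}\qquad\text{for }s/2\le r\le s,\quad 0\le i\le3. \tag{B.3}$$

*Gluing.* On $\bar\Omega_N$ we define the smooth functions

$$\tilde z_\ell=\chi(r/r_\ell)\,m_\ell P_\ell(r_\ell)x_2+\big(1-\chi(r/r_\ell)\big)z_\ell,\qquad z=v+\sum_\ell\chi_\ell(\tilde z_\ell-v).$$

On $S_\ell$ we have $z=\tilde z_\ell$, and (B.3) gives

$$|z|\lesssim H,\qquad |D^iz|\lesssim Hd_\ell^{\,\alpha_\ell+1-i}\quad(i=2,3)\qquad\text{on }S_\ell. \tag{B.4}$$

On $\Omega_N\cap U_\ell$, Taylor's formula gives $|D^i(v-m_\ell x_2)|\lesssim H^{2-i}$ for $i\le3$. Also $P_\ell(s)=1+O(H)$ for $R\le s\le C_0H$. Together with (B.3) and the bounds for $\chi_\ell$, this yields

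$$|D^i(z-v)|\lesssim H^{2-i}\quad(0\le i\le3)\qquad\text{on }\Omega_N\setminus\bigcup_\ell S_\ell. \tag{B.5}$$

Moreover, $z=v$ outside $\bigcup_\ell U_\ell$, a set of area $O(H)$. By (B.4), each core $\{r<r_\ell\}$ contributes $O(H^2)$ to $\|\Delta z\|^2$. Hence (B.1) and (B.5) imply

$$\|\Delta z\|_{L_2(\Omega_N)}^2=\|\Delta v\|^2+4\sum_\ell\epsilon_\ell m_\ell^2c_\ell^2(\rho_\ell^{-2}-1)+O(H). \tag{B.6}$$

*Interpolation.* Put $I_T=h_T^2\|D^3z\|_{L_\infty(T)}$. We claim that

$$\sum_TI_T^2\lesssim\eta_N+H+h^2\to0. \tag{B.7}$$

The triangles contained in some $\bar S_\ell$ contribute $O(\eta_N)$, by (B.4) and because $d_\ell$ is comparable to a constant on each of them. The other triangles that meet $\bigcup_\ell U_\ell$ have diameter $O(H)$ and total area $O(H)$. If such a triangle meets $S_\ell$, then $d_\ell\approx H$ on it. So $|D^3z|\lesssim H^{-1}$ on all of them, and they contribute $O(H)$. On the remaining triangles $z=v$, and they contribute $O(h^2)$. This proves (B.7).

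On $\partial\Omega_N$ we have $z=\sum_\ell\chi_\ell\tilde z_\ell$. This vanishes at the corners and outside the cores, hence at all boundary vertices and boundary edge midpoints. The quadratic nodal interpolant $v_N$ of $z$ therefore belongs to $V_h$. The standard estimates are

$$h_T^{-1}\|z-v_N\|_{L_\infty(T)}+\|\nabla(z-v_N)\|_{L_\infty(T)}+\|D^2(z-v_N)\|_{L_2(T)}\lesssim I_T. \tag{B.8}$$

With (B.4), (B.5) and (B.7), they show that $v_N\to v$ uniformly and $J(v_N)\to0$. By (4.1), they also give $\|L_hv_N-\Delta z\|_{L_2(\Omega_N)}\to0$. Since $\nabla z(p_\ell)=m_\ell P_\ell(r_\ell)(0,1)$, we have

$$A_\ell(v_N)=m_\ell P_\ell(r_\ell)+o(1)$$

uniformly in $\ell$. Now (4.2), (B.2) and (B.6) yield

$$a_h^\tau(v_N,v_N)=\|\Delta v\|^2-\sum_\ell\epsilon_\ell m_\ell^2\,\Theta^\tau(\rho_\ell^2)+o(1).$$

By (2.1), (2.3) and the continuity of $\partial_nv$, this is (5.4). $\square$

**Remark B.1.** In the setting of Theorem 5.2(i), take $c_\ell=-\rho_\ell^2/(1-\rho_\ell^2)$. Then $|c_\ell|\lesssim\rho_\ell^2$ still holds, so (B.1) and (B.3)–(B.7) remain valid. Now $P_\ell(r_\ell)=0$, and $z$ vanishes on all of $\partial\Omega_N$. Its Argyris interpolant $v_N$ therefore belongs to $W_h$, and it satisfies (B.8). Hence $v_N\to v$ uniformly, and (1.4) and (B.6) give

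$$\int_{\Omega_N}|D^2v_N|^2\,dx=\|\Delta v\|^2+\int_{\partial\Omega}\frac{4q_N}{1-q_N}\,\kappa(\partial_nv)^2\,ds+o(1).$$
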